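\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iid}{\mathrel{\overset{\mathrm{iid}}{\sim}}}
\newcommand{\indep}{\stackrel{\text{indep}}{\sim}}
\newcommand{\Var}{\operatorname{Var}}

\title{Necessary and Sufficient Conditions in a Simple Example of\\ Bayesian Nonparametric Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine exactly which priors on the concentration parameter $\alpha$ of a Dirichlet process make the posterior converge, and to what limit, when the true distribution is not discrete and differs from the base measure. The posterior is consistent if and only if the prior moments satisfy $\E\alpha^{k+1}/\E\alpha^k = o(k)$, and the Bernstein--von Mises theorem holds if and only if this ratio is $o(\sqrt k)$. Each inconsistent limit is likewise equivalent to an explicit condition on the prior, and for all remaining priors the posterior has no limit. This replaces the three sufficient conditions of \citet{linero2026}, which concern priors with densities and continuous data, by a complete classification. The consistency criterion extends to grouped data with an unknown base measure.
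\end{abstract}

\section{Introduction}

A Dirichlet process prior is consistent at every distribution, but a hyperprior on its concentration parameter can destroy this property. The aim of this paper is to say precisely which hyperpriors do so. We work with the mixture of Dirichlet processes \citep{antoniak1974}
\begin{align}
  \label{eq:model}
  \alpha \sim \pi,
  \quad [P \mid \alpha] \sim \DP(\alpha, H),
  \quad [Y_1, Y_2, \ldots \mid P] \iid P,
\end{align}
where $H$ is a nonatomic distribution on $\Reals^d$ and the data are in fact $Y_i \iid P_0$. Write
\[
  Q_t = \frac{t}{1+t} H + \frac{1}{1+t} P_0 \quad (0 \le t < \infty), \qquad Q_\infty = H.
\]
Assuming that $P_0$ and $H$ have densities and that $\pi$ has a density $e^{-V}$, \citet{linero2026} proved that the posterior concentrates at some $Q_t$ in three cases. One has $t = 0$ if $\pi$ has bounded support, or if $V$ is eventually convex and $V(x)/x \to \infty$. One has $0 < t < \infty$ if $V(x)/x$ has a finite positive limit, and $t = \infty$ if $V(x)/x \to 0$.

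Here $\pi$ is an arbitrary probability measure on $(0,\infty)$, and $P_0$ may have atoms. The relevant quantities are
\[
  m_k = \int \alpha^k \, \pi(d\alpha), \qquad
  r_k = \frac{m_{k+1}}{m_k}, \qquad
  U(x) = -\log \pi([x,\infty)), \qquad
  \lambda = 1 - \sum_y P_0(\{y\}),
\]
with $r_k = \infty$ if $m_{k+1} = \infty$. For $0 < \lambda \le 1$ and $c \ge 0$ with $(\lambda, c) \ne (1,0)$, let $t_c$ be the unique positive solution of
\begin{align}
  \label{eq:tc}
  \frac{\lambda}{t} - \log\left(1 + \frac 1 t\right) = c.
\end{align}
Our main result is the following.

\begin{theorem}
  \label{thm:main}
  Suppose that $P_0 \ne H$ and $\lambda > 0$. In each of the following cases the posterior of $P$ under \eqref{eq:model} converges weakly, with $P_0$-probability $1$, to the point mass at $Q_t$.
  \begin{enumerate}[leftmargin=3.5em,itemsep=1pt]
  \item[\textup{(L)}] $r_k / k \to 0$. Here $t = 0$.
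  \item[\textup{(E)}] $U(x)/x \to c \in (0,\infty)$. Here $t = t_c$.
  \item[\textup{(H)}] $\lambda = 1$ and $U(x)/x \to 0$. Here $t = \infty$.
  \item[\textup{(H$'$)}] $\lambda < 1$ and $x^{-1}\log \pi([x, (1+\epsilon)x]) \to 0$ for every $\epsilon > 0$. Here $t = t_0 \in (0,\infty)$.
  \end{enumerate}
  In every other case the sequence of posteriors has, with $P_0$-probability $1$, no weak limit, nor does it converge in $P_0$-probability to any fixed law. In particular, the posterior is consistent at $P_0$ if and only if \textup{(L)} holds.
\end{theorem}

Condition (L) involves neither $P_0$ nor $H$, and it also gives consistency at discrete distributions (Theorem~\ref{thm:groups}). Consistency at a single non-discrete $P_0 \ne H$ therefore implies consistency at every distribution.

The ratios $r_k$ also determine the rate of convergence and the validity of credible intervals. Below, $\bbP_N$ is the empirical distribution, $Pf = \int f \, dP$, and $\rho$ is the metric for weak convergence defined in Section~\ref{sec:background}.

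\begin{theorem}
  \label{thm:bvm}
  In the setting of Theorem~\ref{thm:main}, let $f$ be bounded and measurable with $Hf \ne P_0 f$. Put $v = \Var_{P_0} f$ and $X_N = \sqrt N (Pf - \bbP_N f)$.
  \begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
  \item For $0 < \gamma \le 1/2$, the posterior contracts to $P_0$ in $\rho$ at rate $N^{-\gamma}$ if and only if $r_k = O(k^{1-\gamma})$.
  \item The posterior law of $X_N$ converges weakly to $\Normal(0,v)$ in $P_0$-probability if and only if $r_k = o(\sqrt k)$.
  \item If $r_k/\sqrt k \to b \in [0,\infty)$, the posterior law of $X_N$ converges weakly to $\Normal\{b \sqrt\lambda \, (Hf - P_0 f), v\}$ with $P_0$-probability $1$.
  \end{enumerate}
\end{theorem}

One might guess that any tail lighter than every exponential gives consistency, and that log-concavity is only a technical convenience. This is false. In the next statement, $p = 1$ corresponds to consistency and $p = 2$ to the Bernstein--von Mises theorem.

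\begin{proposition}
  \label{prop:tails}
  Let $p \ge 1$.
  \begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
  \item For $r_k = o(k^{1/p})$ it is sufficient that $U(x)/(x^p \log x) \to \infty$, and necessary that $U(x)/x^p \to \infty$.
  \item For every $C > 0$ there is a prior with a positive nonincreasing density such that $U(x) \ge C x^p \log x$ for all large $x$, but $r_k = o(k^{1/p})$ fails.
  \item There is a prior with a positive nonincreasing density $e^{-V}$ such that $V(x)/x \to \infty$ and, for every nonatomic $P_0$, the posterior almost surely concentrates at $P_0$ along one subsequence and at $H$ along another.
  \end{enumerate}
\end{proposition}

\subsection{Comments}

The closest earlier work is \citet{linero2026}. From it we take the reduction to the posterior of $\alpha/N$, the Riemann-sum approximation of the likelihood, and the Laplace argument for exponential tails, including \eqref{eq:tc} for $\lambda = 1$. Its three classes of priors are proper subclasses of (L), (E) and (H). That paper in turn builds on the consistency result of \citet{freedman1983} for bounded $\alpha$ and on an example described by \citet{ferguson1992}. The main additions here are the moment-ratio criterion and the converse statements, which recover the behavior of the prior from that of the posterior.

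Model \eqref{eq:model} is a Gibbs-type prior. For such priors and discrete or nonatomic $P_0$, \citet{deblasi2013} show that the posterior concentrates at a mixture of $H$ and $P_0$, provided that the predictive probability of a new value converges. For mixtures of finite-dimensional Dirichlet distributions, they obtain consistency, a proper mixture, and convergence to $H$ from Poisson, geometric, and heavy-tailed mixing distributions, respectively. \citet{jang2010} give necessary and sufficient conditions for consistency of species sampling priors, under side conditions and in terms of the predictive rule. In \eqref{eq:model} the predictive probability of a new value is $\E\{\alpha/(\alpha+N) \mid Y_{1:N}\}$, so applying criteria of this type requires knowing how the posterior of $\alpha$ behaves. That is the problem solved here.

The Bernstein--von Mises theorem for fixed $\alpha$ goes back to \citet{lo1983}. \citet{james2008} and \citet{franssen2022} treat the Pitman--Yor process. The latter paper exhibits a bias that spoils coverage, and notes that its limit theorems are uniform over precision parameters of order $o(\sqrt N)$. Theorem~\ref{thm:bvm} identifies the hyperpriors whose posteriors stay in this range. Our passage between moments and tails is in the spirit of the exponential Tauberian theorems in \citet[Section 4.12]{bingham1987}, although we use none of them.

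\subsection{Where This Matters in Practice}

The application that motivated \citet{linero2026} has several groups shrunk toward a common, unknown center. One could hope that learning the center removes the problem, especially if it is given a nonparametric prior. Consider
\begin{align}
  \label{eq:groups}
  (\alpha, H) \sim \pi \otimes \pi_H, \qquad
  [P_1, \ldots, P_G \mid \alpha, H] \iid \DP(\alpha, H), \qquad
  [Y_{ig} \mid \alpha, H, P_{1:G}] \indep P_g,
\end{align}
where $\pi_H$ is any prior on distributions, with or without atoms. This covers parametric centers $H_\theta$ with $\theta$ independent of $\alpha$. It also covers the hierarchical Dirichlet process \citep{teh2006} applied directly to the observations. The number of groups $G$ is fixed. Group $g$ actually consists of $N_g$ independent draws from $P_{0g}$, where $N_g \ge \eta N$ for $N = \sum_g N_g$ and a fixed $\eta > 0$.

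\begin{theorem}
  \label{thm:groups}
  Under \eqref{eq:groups}, condition \textup{(L)} implies that the posterior of $(P_1, \ldots, P_G)$ is almost surely consistent at every $(P_{01}, \ldots, P_{0G})$. For $0 < \gamma \le 1/2$, the condition $r_k = O(k^{1-\gamma})$ implies contraction at rate $N^{-\gamma}$.

  Conversely, suppose that some $P_{0g}$ is not discrete, and that no $H$ in the weak support of $\pi_H$ satisfies $P_{01} = \cdots = P_{0G} = H$. Then consistency in probability implies \textup{(L)}, and contraction at rate $N^{-\gamma}$ implies $r_k = O(k^{1-\gamma})$.
\end{theorem}

For example, with a gamma prior on $\alpha$ and two groups having different continuous distributions, the posterior is inconsistent for every choice of $\pi_H$. We make no necessity claim when all the true distributions are discrete, and we do not treat priors under which $\alpha$ and $H$ are dependent.

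\section{Some Background}
\label{sec:background}

We first fix notation and collect standard facts about the Dirichlet process \citep{ferguson1973,ghosal2017}. Let $f_1, f_2, \ldots$ be continuous functions bounded by $1$ that determine weak convergence on $\Reals^d$, and set
\[
  \rho(P,Q) = \sum_{i \ge 1} 2^{-i} |P f_i - Q f_i| \le 2.
\]
The symbols $o_p$ and $O_p$ refer to the joint law in which the data are drawn from the truth and the parameters are then drawn from the posterior. Consistency in probability means $\rho(P,P_0) = o_p(1)$, and contraction at rate $N^{-\gamma}$ means $\rho(P,P_0) = O_p(N^{-\gamma})$. In \eqref{eq:groups} we use $\max_g \rho(P_g, P_{0g})$ instead.

Put $w = \alpha/(\alpha+N)$. Given $\alpha$, $H$ and the data, $P$ has law $\DP\{\alpha + N, wH + (1-w)\bbP_N\}$. Equivalently,
\begin{align}
  \label{eq:split}
  P = W P' + (1-W) P'', \qquad W \sim \operatorname{Beta}(\alpha, N), \quad P' \sim \DP(\alpha, H), \quad P'' \sim \DP(N, \bbP_N),
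\end{align}
with the three components independent. Under $\DP(a, Q)$, the variable $Pf$ has mean $Qf$ and variance $\Var_Q f/(a+1)$. Applying this to each $f_i$, as in \citet{linero2026}, gives
\begin{align}
  \label{eq:center}
  \E\{\rho(P, Q_{\alpha/N}) \mid \alpha, H, Y_{1:N}\} \le N^{-1/2} + \rho(\bbP_N, P_0),
  \qquad
  \rho(Q_{\alpha/N}, P_0) = w \, \rho(H, P_0).
\end{align}
The term $\rho(\bbP_N, P_0)$ tends to $0$ almost surely and has expectation at most $N^{-1/2}$.

Let $K_N$ be the number of distinct values in $Y_{1:N}$, let $n_y$ be the multiplicity of an observed value $y$, and write $(a)_n = a(a+1)\cdots(a+n-1)$. By the P\'olya urn scheme, the likelihood for $\alpha$ given $H$ is proportional to
\begin{align}
  \label{eq:urn}
  \frac{\alpha^{K_N}}{(\alpha)_N} \prod_{y} \bigl(\alpha H(\{y\}) + 1\bigr)_{n_y - 1}.
\end{align}
For nonatomic $H$ this is $\alpha^{K_N}/(\alpha)_N$. In \eqref{eq:groups} there is one such factor for each group. Posteriors are determined only up to null sets of the marginal law of the data, and we always use the standard versions given by these formulas. For the marginal posterior of $H$ in \eqref{eq:groups}, any version carried by the support of $\pi_H$ may be used.

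We will need that $K_N/N \to \lambda$ almost surely. Indeed, the observations that are not atoms of $P_0$ are distinct and have limiting frequency $\lambda$. The number of distinct atoms observed is at most $m$ plus the number of observations at atoms other than the $m$ largest. Since $m$ is arbitrary, this number is $o(N)$. If $\lambda = 1$, then $K_N = N$ almost surely.

\section{The High Level Argument}
\label{sec:high}

This section gives intuition and examples; the proofs are in Section~\ref{sec:formal}. Under \eqref{eq:model}, the posterior of $\alpha$ is proportional to
\begin{align}
  \label{eq:tilt}
  \alpha^{K_N - 1} \varphi_N(\alpha) \, \pi(d\alpha),
  \qquad \text{where} \qquad
  \varphi_N(\alpha) = \prod_{i=1}^{N-1} \left(1 + \frac{\alpha}{i}\right)^{-1}.
\end{align}
While $\alpha = o(N)$, the factor $\varphi_N(\alpha)$ is $e^{-o(N)}$ and matters little next to $\alpha^{K_N - 1}$. The posterior should then resemble the size-biased prior
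\[
  \nu_k(d\alpha) = \alpha^k \, \pi(d\alpha)/m_k
\]
with $k \approx \lambda N$. The mean of $\nu_k$ is $r_k$, so by \eqref{eq:center} we expect a bias of order $r_k/N$. This suggests both (L) and the threshold $\sqrt k$.

\paragraph{Gamma prior.}
With shape $a$ and rate $c$ we have $r_k = (a+k)/c$, so (L) just fails. Case (E) applies, and any positive amount of nonatomic mass in $P_0$ causes inconsistency.

\paragraph{Half-normal prior.}
With scale $\sigma$ we have $r_k \sim \sigma \sqrt k$. The posterior contracts at rate $N^{-1/2}$, but Theorem~\ref{thm:bvm}(c) shows that it is off center on this scale. If $v > 0$, the equal-tailed credible interval for $Pf$ of level $2\Phi(z) - 1$ has limiting coverage
\[
  \Phi(z + s) - \Phi(-z + s), \qquad s = \sigma \sqrt{\lambda/v} \, (Hf - P_0 f),
\]
where $\Phi$ is the standard normal distribution function. This is strictly below the nominal level. A density proportional to $e^{-\alpha^p}$ has $r_k \sim (k/p)^{1/p}$, so the defect disappears when $p > 2$.

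\paragraph{Heavy-tailed priors.}
A half-Cauchy prior gives the limit $H$ only when $\lambda = 1$. If, say, $\lambda = \log 2$, then $t_0 = 1$ and the limit is $(H + P_0)/2$. The prior $\pi(\{2^i\}) = 2^{-i}$, $i \ge 1$, has tail probabilities of the same order and also gives $H$ when $\lambda = 1$. Its gaps violate (H$'$), however, so its posterior has no limit when $0 < \lambda < 1$.

\paragraph{What goes wrong with light tails.}
Compare two candidate values $y < x$ of $\alpha$, both small relative to $N$. The prior odds in favor of $x$ are roughly $e^{-\{U(x) - U(y)\}}$, and $k$ distinct observations multiply them by roughly $(x/y)^k$. Hence $x$ overtakes all values below $x/2$ once $k$ exceeds
\begin{align}
  \label{eq:D}
  D(x) = \sup_{0 < y \le x/2} \frac{U(x) - U(y)}{\log(x/y)},
\end{align}
where we set $D(x) = \infty$ if $U(x) = \infty$. Consistency requires that $x$ be negligible relative to the sample size at that moment, that is, $D(x)/x \to \infty$. Lemma~\ref{lem:tails} shows that this is exactly (L). If $U$ is nearly flat between $\sqrt x$ and $x$, the only serious competitors of $x$ are far away, and the denominator in \eqref{eq:D} costs a factor $\log x$. Making the tail lighter can therefore turn a consistent prior into an inconsistent one. A shifted Poisson prior has $U(x) \sim x \log x$ and satisfies (L), as $y = x/2$ shows, while Proposition~\ref{prop:tails}(b) supplies inconsistent priors with lighter tails.

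\section{Formal Arguments}
\label{sec:formal}

Write $S(x) = \pi([x,\infty)) = e^{-U(x)}$. We begin with three lemmas that connect the posterior, the moments, and the tail of $\pi$. We then classify the limits of the posterior of $\alpha/N$ and deduce the results of the introduction.

The first lemma is stated for \eqref{eq:groups}. Model \eqref{eq:model} is the case $G = 1$, $\pi_H = \delta_H$.

\begin{lemma}[Comparison]
  \label{lem:compare}
  Let $K_g$ be the number of distinct values in group $g$, and put $j = \sum_g (K_g - 1)$ and $\psi_N = \prod_g \varphi_{N_g}$. For every data set, the posterior of $\alpha$ has mean at most $r_N$, and it is stochastically larger than the probability measure proportional to $\alpha^j \psi_N(\alpha) \, \pi(d\alpha)$. Moreover, $\psi_N \le 1$ everywhere and $\psi_N \ge 8^{-GN}$ on $(0, 2N]$.
\end{lemma}

\begin{proof}
  It suffices to argue conditionally on $H$. Reweighting a distribution by a nondecreasing function makes it stochastically larger, and reweighting by a nonincreasing function makes it smaller. Dividing \eqref{eq:urn} by $\alpha^N$ leaves
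  \[
    \frac{1}{(\alpha)_N} \prod_y \prod_{i=1}^{n_y - 1} \left\{H(\{y\}) + \frac i \alpha\right\},
  \]
  which is nonincreasing. Multiplying over groups shows that the posterior is stochastically smaller than $\nu_N$, whose mean is $r_N$. (If $r_N = \infty$, there is nothing to prove.) Dividing \eqref{eq:urn} by $\alpha^{K_N - 1}\varphi_N(\alpha)$ leaves a polynomial with nonnegative coefficients, which gives the second comparison. Finally, for $n \le N$ and $\alpha \le 2N$ we have $1/\varphi_n(\alpha) \le \binom{2N + n - 1}{n-1} \le 8^N$.
\end{proof}

The next lemma reverses the bound on the mean. At a single sample size, the posterior can be nearly unaffected by remote prior mass that dominates the moments. Using all large sample sizes at once overcomes this.

\begin{lemma}[From the posterior to the moments]
  \label{lem:transfer}
  Let $\kappa, \beta \in (0,1]$, $A \ge 1$ and $M > 0$, with $M \le 1$ if $\beta = 1$. Put $B = (8A)^{2/\kappa}$ and $x_N = M N^\beta$. Suppose that for every large $N$ there are a number $j_N \ge \kappa N$, a measurable function $0 \le \psi_N \le 1$ with $\psi_N \ge A^{-N}$ on $(0,2N]$, and a probability measure $\pi_N(d\alpha) \propto \alpha^{j_N} \psi_N(\alpha) \, \pi(d\alpha)$ such that
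  \[
    \pi_N\bigl((0, x_N/B]\bigr) \ge 2^{-N}.
  \]
  Then all moments of $\pi$ are finite and $\limsup_k r_k/k^\beta \le M (2/\kappa)^\beta$.
\end{lemma}

\begin{proof}
  Take $N$ large, so that $x = x_N \le N$. Write $j = j_N$ and let $0 \le k \le \kappa N/2$. Since $\pi_N([x,2x]) \le 1 \le 2^N \pi_N((0,x/B])$, cancelling the normalizing constant gives
  \[
    x^j A^{-N} \pi([x,2x]) \le 2^N \int_{(0,x/B]} \alpha^j \, \pi(d\alpha) \le 2^N (x/B)^{j-k} m_k.
  \]
  As $k \le N$ and $j - k \ge \kappa N/2$, it follows that
  \begin{align}
    \label{eq:block}
    \int_{[x_N, 2x_N]} \alpha^k \, \pi(d\alpha) \le (2x)^k \pi([x,2x]) \le (4A)^N B^{-\kappa N/2} m_k = 2^{-N} m_k.
  \end{align}
  The intervals $[x_N, 2x_N]$, $N \ge n$, cover $[x_n, \infty)$, because $x_{N+1} \le 2x_N$ and $x_N \to \infty$. The case $k = 0$ of \eqref{eq:block}, together with $x_N \le N$, therefore shows that all moments are finite. For large $k$, take $n = \lceil 2k/\kappa \rceil$ and sum \eqref{eq:block} over $N \ge n$ to get
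  \[
    m_{k+1} \le x_n m_k + \sum_{N \ge n} 2N \, 2^{-N} m_k.
  \]
  Thus $r_k \le x_n + o(1)$.
\end{proof}

\begin{lemma}[Moments and tails]
  \label{lem:tails}
  Let $p \ge 1$. Then $r_k = o(k^{1/p})$ if and only if $D(x)/x^p \to \infty$, and $r_k = O(k^{1/p})$ if and only if $\liminf_{x\to\infty} D(x)/x^p > 0$.
\end{lemma}

\begin{proof}
  If $\pi$ has bounded support, all four statements hold. So assume that $S > 0$ everywhere.

  Suppose that $D(x) > a x^p$ for some $a > 0$ and all large $x$. For each such $x$ there is a $y \le x/2$ with $S(x) \le (y/x)^{a x^p} S(y)$. In particular $S(x) \le 2^{-ax^p}$, so all moments are finite. If also $a x^p \ge 4k$, then $y^k S(y) \le m_k$ gives
  \[
    \int_{[x,2x]} \alpha^k \, \pi(d\alpha) \le (2x)^k S(x) \le 2^k (x/y)^{k - a x^p} m_k \le 2^{-a x^p/2} m_k.
  \]
  Use this at $x = 2^i z$ for $i \ge 0$, where $z = (4k/a)^{1/p}$. For large $k$ we obtain
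  \[
    r_k \le z + \sum_{i \ge 0} 2^{i+1} z \, 2^{-a (2^i z)^p/2} = z + o(1).
  \]
  Hence $\limsup r_k/k^{1/p} \le (4/a)^{1/p}$, which proves both ``if'' statements.

  Now suppose that $r_k \le M k^{1/p}$ for all large $k$. For large $x$ let $k = \lfloor \{x/(4M)\}^p \rfloor$, so that $r_k \le x/4$. Markov's inequality gives $\nu_k((0,x/2]) \ge 1/2$, and so
  \[
    x^k S(x) \le m_k \le 2 \int_{(0,x/2]} \alpha^k \, \pi(d\alpha) \le 2k \int_0^{x/2} y^{k-1} S(y) \, dy.
  \]
  If $D(x) \le k/2$, then $S(y) \le (x/y)^{k/2} S(x)$ for $y \le x/2$, and the right side is at most $4 \cdot 2^{-k/2} x^k S(x)$. This is impossible for $k > 4$. Hence $\liminf D(x)/x^p \ge (4M)^{-p}/2$, which proves both ``only if'' statements.
\end{proof}

We turn to $T_N = \alpha/N$ under \eqref{eq:model}. Fix integers $1 \le k_N \le N$ with $k_N/N \to \lambda \in (0,1]$, and with $k_N = N$ if $\lambda = 1$. The posterior law of $T_N$ given $K_N = k_N$ is
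\[
  \mu_N(A) = \frac{1}{Z_N} \int_{\alpha/N \in A} L_N(\alpha/N) \, \pi(d\alpha),
  \qquad
  L_N(t) = \frac{t^{k_N}}{\prod_{i=0}^{N-1} (t + i/N)},
\]
where $Z_N$ is the normalizing constant. Define
\[
  F(t) = \lambda \log t - \int_0^1 \log(t+u) \, du,
  \qquad \text{so that} \qquad
  F'(t) = \frac \lambda t - \log\left(1 + \frac 1 t\right).
\]

\begin{lemma}[Likelihood asymptotics]
  \label{lem:likelihood}
  We have $N^{-1} \log L_N \to F$ uniformly on compact subsets of $(0,\infty)$, and
  \begin{align}
    \label{eq:envelope}
    L_N(t) \le \min\{e^N t^{k_N - 1}, \ t^{k_N - N}\} \qquad (t > 0).
  \end{align}
  If $c \ge 0$ and $(\lambda,c) \ne (1,0)$, then \eqref{eq:tc} has a unique solution $t_c$, which is the unique maximizer of $F(t) - ct$. If $\lambda = 1$, then $L_N$ is nondecreasing, $L_N(t) \ge e^{-N/(2t)}$, and $F(t)$ increases strictly to $0$ as $t \to \infty$.
\end{lemma}

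\begin{proof}
  The first claim is uniform convergence of Riemann sums. The denominator of $L_N(t)$ is at least $t^N$, and also at least $t \, N!/N^N \ge t e^{-N}$; this gives \eqref{eq:envelope}. Next,
  \[
    t\{F'(t) - c\} = \lambda - \int_0^1 \frac{t}{t+u} \, du - ct
  \]
  decreases strictly from $\lambda$. Its limit at infinity is negative unless $(\lambda, c) = (1,0)$, when it is zero. For $\lambda = 1$ the remaining claims follow from $L_N(t) = \prod_{i<N} \{1 + i/(Nt)\}^{-1}$ and $F(t) = -\int_0^1 \log(1 + u/t) \, du$.
\end{proof}

\begin{theorem}
  \label{thm:alpha}
  The sequence $\mu_N$ converges weakly on $[0,\infty]$ if and only if one of \textup{(L)}, \textup{(E)}, \textup{(H)}, \textup{(H$'$)} holds. The limit is then the point mass at the value of $t$ given in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
  We first prove convergence under each condition.

  \medskip\noindent\emph{Case \textup{(L)}.} By Lemma~\ref{lem:compare}, the mean of $\mu_N$ is at most $r_N/N \to 0$.

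  \medskip\noindent\emph{Cases \textup{(E)} and \textup{(H$'$)}.} Put $c = 0$ under (H$'$). For $0 < a < b$, both $N^{-1} \log S(Na)$ and $N^{-1}\log \pi([Na,Nb])$ tend to $-ca$. Under (E), the latter follows from $S(Na) - S(Nb) \le \pi([Na,Nb]) \le S(Na)$. Cutting $[a,b]$ into short intervals and applying Lemma~\ref{lem:likelihood} on each gives
  \begin{align}
    \label{eq:laplace}
    \frac 1 N \log \{Z_N \, \mu_N([a,b])\} \longrightarrow \max_{a \le t \le b} \{F(t) - ct\}.
  \end{align}
  In particular $\liminf N^{-1} \log Z_N \ge F(t_c) - c t_c$. By \eqref{eq:envelope},
  \[
    Z_N \, \mu_N((0,a]) \le e^{N(1 + \lambda \log a) + o(N)},
    \qquad
    Z_N \, \mu_N([b,\infty)) \le e^{N\{(\lambda - 1)\log b - cb\} + o(N)}.
  \]
  The coefficients of $N$ tend to $-\infty$ as $a \to 0$ and $b \to \infty$. So for suitable $a < t_c < b$, the $\mu_N$-mass outside $[a,b]$ tends to zero. By \eqref{eq:laplace}, so does the mass of any closed subinterval of $[a,b]$ not containing $t_c$.

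  \medskip\noindent\emph{Case \textup{(H)}.} For every $b > 0$, monotonicity of $L_N$ gives
  \[
    \mu_N((0,b]) \le \frac{L_N(b)}{L_N(2b) \, S(2Nb)} = e^{N\{F(b) - F(2b)\} + o(N)} \longrightarrow 0.
  \]

  \medskip
  For the converse, suppose that $\mu_N \to \mu$ weakly on $[0,\infty]$. At least one of the following three cases occurs.

  \medskip\noindent\emph{The support of $\mu$ contains $0$.} Then $\liminf \mu_N((0,\epsilon]) > 0$ for each $\epsilon > 0$. By \eqref{eq:tilt} and the last assertion of Lemma~\ref{lem:compare}, we may apply Lemma~\ref{lem:transfer} with $\kappa = \lambda/2$, $A = 8$, $\beta = 1$ and every $M \in (0,1]$. This gives (L).

  \medskip\noindent\emph{The support of $\mu$ contains some $t \in (0,\infty)$.} Every fixed neighborhood of $t$ has $\mu_N$-mass bounded away from zero for large $N$. A diagonal argument gives $\epsilon_N \to 0$ such that $I_N = [t - \epsilon_N, t + \epsilon_N]$ satisfies $\mu_N(I_N) \ge 1/N$ for large $N$. Hence
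  \begin{align}
    \label{eq:Z}
    \log Z_N = \log \pi(N I_N) + N F(t) + o(N).
  \end{align}
  Put $c = F'(t)$ and $e_N = \log \pi(N I_N) + ctN$. We claim that $e_N = o(N)$.

  Restrict the integral defining $Z_n$ to $\alpha \in N I_N$. Uniformly over $N/2 \le n \le 2N$, this gives
  \[
    \log Z_n \ge \log \pi(N I_N) + n F(tN/n) - o(N).
  \]
  Substituting \eqref{eq:Z} for $\log Z_n$, we find
  \[
    e_n - e_N \ge n \{F(tN/n) - F(t) - F'(t)(tN/n - t)\} - o(N).
  \]
  The same holds with $n$ and $N$ interchanged. By Taylor's theorem on $[t/2, 2t]$, there is a constant $C > 0$ such that
  \[
    |e_n - e_N| \le C \frac{(n-N)^2}{N} + o(N), \qquad \text{uniformly over } N \le n \le 2N.
  \]
  Fix $h \in (0,1/2)$ and take $N = \lceil (1-h) n \rceil$. Then $(n-N)/N \le 2h$ and $n - N \ge hn - 1$, so $|e_n - e_N| \le 3Ch(n - N)$ for all $n$ beyond some $n_0(h)$. Iterating until the index falls below $n_0(h)$ yields $|e_n| \le 3Chn + O(1)$. Since $h$ is arbitrary, the claim follows. Thus
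  \begin{align}
    \label{eq:recover}
    \log \pi(N I_N) = -ctN + o(N),
    \qquad
    \log Z_N = N\{F(t) - ct\} + o(N),
  \end{align}
  and $c \ge 0$ because $\pi$ is a probability measure.

  For fixed $\epsilon > 0$ and large $x$, the interval $[x, (1+\epsilon)x]$ contains $N I_N$ with $N = \lfloor (1 + \epsilon/2) x/t \rfloor$. Therefore
  \[
    \liminf_{x \to \infty} x^{-1} \log \pi([x, (1+\epsilon)x]) \ge -c(1 + \epsilon/2).
  \]
  If $c = 0$, then $\lambda = t \log(1 + 1/t) < 1$, and we have proved (H$'$). If $c > 0$, we have proved that $\limsup U(x)/x \le c$. In that case, $\mu_N([t, t + t/N]) \le 1$ and \eqref{eq:recover} also give
  \[
    \pi([Nt, (N+1)t]) \le Z_N \, e^{-N F(t) + o(N)} = e^{-ctN + o(N)}.
  \]
  Summing over $N \ge \lfloor x/t \rfloor$ gives $S(x) \le e^{-cx + o(x)}$, so (E) holds.

  \medskip\noindent\emph{The limit is $\mu = \delta_\infty$.} Then $S > 0$ everywhere. For fixed $a, R \ge 1$ we eventually have $\mu_N([a,2a]) \le \mu_N([R,\infty))$. By Lemma~\ref{lem:likelihood}, this implies
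  \begin{align}
    \label{eq:escape}
    \pi([Na, 2Na]) \le S(NR) \exp\Bigl[N \Bigl\{(\lambda - 1)\log R - \min_{[a,2a]} F\Bigr\} + o(N)\Bigr].
  \end{align}
  Suppose that $\lambda < 1$. Taking $a = 1$ and $R$ large, we get $\pi([N,2N]) \le e^{-N} S(N)$ for all large $N$. Applying this at $N, 2N, 4N, \ldots$ gives $S(N) \le S(N) \sum_{i \ge 0} e^{-2^i N} < S(N)$, a contradiction. So $\lambda = 1$.

  Now take $R = 2a$ in \eqref{eq:escape}. Since $S(Na) \le \pi([Na,2Na]) + S(2Na)$, we obtain $U(2Na) - U(Na) \le 2N |F(a)|$ for large $N$. Summing over powers of two gives $U(2^n a) \le 2^{n+1}|F(a)| + O(1)$. As $U$ is nondecreasing, $\limsup U(x)/x \le 4|F(a)|/a$. Letting $a \to \infty$ proves (H).
\end{proof}

The results of the introduction can now be derived. We will use the following observation. If finitely many statistics converge in probability to constants, then one can choose a data set of each size $N$, within any prescribed event of probability $1$, along which they all converge.

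\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Call a sequence of data sets, one of each size, \emph{regular} if $\rho(\bbP_N, P_0) \to 0$ and $K_N/N \to \lambda$, with $K_N = N$ when $\lambda = 1$. The observed sequence is almost surely regular. Along a regular sequence, \eqref{eq:center} shows that the bounded Lipschitz distance between the posterior laws of $P$ and of $Q_{T_N}$ tends to zero. Because $P_0 \ne H$, the map $t \mapsto Q_t$ is a homeomorphism of $[0,\infty]$ onto a compact set. So the posterior of $P$ converges weakly if and only if $\mu_N$ does, and the limits correspond under this map. Theorem~\ref{thm:alpha} now gives both almost sure assertions.

  If the posterior converges in probability to a fixed law, we can choose a regular sequence along which it converges. Theorem~\ref{thm:alpha} does not require the data sets to be nested, so one of the four conditions holds. Finally, $Q_t = P_0$ only for $t = 0$.
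\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
  Put $w_g = \alpha/(\alpha + N_g)$, so that $\alpha/(\alpha+N) \le w_g \le \alpha/(\eta N)$. Applying \eqref{eq:center} to each group gives
  \begin{align}
    \label{eq:groupbias}
    \max_g \rho(P_g, P_{0g}) = \max_g w_g \, \rho(H, P_{0g}) + R_N,
  \end{align}
  where the posterior mean of $|R_N|$ tends to zero almost surely and $R_N = O_p(N^{-1/2})$. By Lemma~\ref{lem:compare}, the first term on the right has posterior mean at most $2r_N/(\eta N)$. This proves both sufficiency statements.

  For the converse, the support of $\pi_H$ is closed, so our assumption implies that $\max_g \rho(H, P_{0g})$ is at least some $\delta > 0$ on this support. The first term on the right of \eqref{eq:groupbias} is then at least $\delta \alpha/(\alpha+N)$. Consistency thus implies $\alpha = o_p(N)$, and contraction at rate $N^{-\gamma}$ implies $\alpha = O_p(N^{1-\gamma})$.

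  Since some $P_{0g}$ is not discrete, there is a $\kappa \in (0,1]$ such that $\sum_g (K_g - 1) \ge \kappa N$ with probability tending to $1$. Take $A = 8^G$, and $B$ as in Lemma~\ref{lem:transfer}. In the first case let $\beta = 1$ and let $M \in (0,1]$ be arbitrary. In the second let $\beta = 1 - \gamma$ and take $M$ sufficiently large. Either way, the event $\alpha > M N^\beta/B$ has joint probability at most $1/4$ for large $N$. By Markov's inequality, for each large $N$ there is a data set with $\sum_g (K_g - 1) \ge \kappa N$ whose posterior gives mass at least $1/2$ to $\alpha \le M N^\beta/B$. The stochastically smaller measure in Lemma~\ref{lem:compare} does so too. Lemma~\ref{lem:transfer} now gives $\limsup r_k/k^\beta \le M(2/\kappa)^\beta$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
  Part (a) is a special case of Theorem~\ref{thm:groups}. For the rest, rescale so that $|f| \le 1$, and use \eqref{eq:split} to define
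  \[
    \xi_N = \sqrt N (P''f - \bbP_N f), \qquad \zeta_N = \sqrt N \, w \, (Hf - \bbP_N f).
  \]
  Given the data, $\xi_N$ and $\zeta_N$ are independent, and $\xi_N$ has second moment at most $1$. With independent standard exponential variables $E_i$ and their average $\bar E$, we can represent $\xi_N$ as
  \[
    \frac{1}{\bar E \sqrt N} \sum_{i=1}^N (E_i - 1)\{f(Y_i) - \bbP_N f\}.
  \]
  By the central limit theorem, $\xi_N$ converges in law to $\Normal(0,v)$ along any data sets with $\Var_{\bbP_N} f \to v$. Also,
  \[
    X_N - \xi_N - \zeta_N = -W \xi_N + \sqrt N (W - w)(Hf - \bbP_N f) + \sqrt N \, W (P'f - Hf).
  \]
  Given $\alpha$, each of $\E W^2$, $N \Var W$ and $N \E W^2/(\alpha+1)$ is at most $w$. The three terms therefore have conditional $L^2$ norms at most $\sqrt w$, $2\sqrt w$ and $\sqrt w$, so
  \begin{align}
    \label{eq:expansion}
    \E\{(X_N - \xi_N - \zeta_N)^2 \mid \alpha, Y_{1:N}\} \le 16 w.
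  \end{align}

  \medskip\noindent\emph{Part \textup{(c)}.} By \eqref{eq:expansion}, it suffices to show that $\alpha/\sqrt N \to a = b\sqrt\lambda$ in posterior probability whenever $K_N/N \to \lambda$. For $b = 0$ this follows from Lemma~\ref{lem:compare}. Let $b > 0$ and $j = K_N - 1$. The first two moments of $\nu_j$ are $r_j \sim a \sqrt N$ and $r_j r_{j+1} \sim a^2 N$, so $\alpha/\sqrt N \to a$ in $\nu_j$-probability. By \eqref{eq:tilt}, the posterior is $\nu_j$ reweighted by the nonincreasing function $\varphi_N$. It therefore gives vanishing mass to $\alpha > a' \sqrt N$ for every $a' > a$.

  For $0 < a' < a$, choose $\epsilon \in (0,1)$ with $a' < a \sqrt{1 - \epsilon}$ and put $i = \lfloor \epsilon j \rfloor$. The sequence $r_k$ is nondecreasing by the Cauchy--Schwarz inequality. Hence, for some $\delta > 0$ and all large $N$,
  \[
    \nu_j\bigl((0, a'\sqrt N]\bigr) \le (a'\sqrt N)^i \, \frac{m_{j-i}}{m_j} \le \left(\frac{a' \sqrt N}{r_{j-i}}\right)^i \le e^{-\delta N}.
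  \]
  On the other hand, $e^{-\alpha(1 + \log N)} \le \varphi_N(\alpha) \le 1$, so Jensen's inequality gives $\int \varphi_N \, d\nu_j \ge e^{-r_j(1 + \log N)} = e^{-o(N)}$. The posterior mass of $(0, a'\sqrt N]$ is thus at most $e^{-\delta N + o(N)}$.

  \medskip\noindent\emph{Part \textup{(b)}.} Sufficiency is (c) with $b = 0$. For necessity, choose data sets along which $\bbP_N f \to P_0 f$, $\Var_{\bbP_N} f \to v$, $K_N/N \to \lambda$, and the posterior law of $X_N$ tends to $\Normal(0,v)$. All probabilities below are posterior probabilities along this sequence. By \eqref{eq:expansion} and $w \le 1$, the sequence $\zeta_N$ is tight. Since $Hf \ne P_0 f$, this forces $w \to 0$ in probability. Using \eqref{eq:expansion} again, $\xi_N + \zeta_N$ converges in law to $\Normal(0,v)$, as does $\xi_N$. By independence, and because a normal characteristic function has no zeros, the characteristic function of $\zeta_N$ tends to $1$. So $\zeta_N \to 0$, and hence $\alpha/\sqrt N \to 0$, in probability. Lemma~\ref{lem:transfer} with $\kappa = \lambda/2$, $A = 8$, $\beta = 1/2$ and arbitrary $M > 0$ gives $r_k = o(\sqrt k)$.
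\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
  Part (a) is trivial for priors with bounded support. Otherwise it follows from Lemma~\ref{lem:tails} and the bounds
  \[
    \frac{U(x) - U(1)}{\log x} \le D(x) \le \frac{U(x)}{\log 2} \qquad (x \ge 2).
  \]

  For (b) and (c) we use the priors
  \[
    \pi = \sum_{i \ge 1} q_i \operatorname{Uniform}(0, a_i), \qquad a_i = 2^{2^i}, \qquad q_i \propto e^{-g(a_i)},
  \]
  with $g(x) = (C+1) x^p \log x$ in (b) and $g(x) = x \sqrt{\log x}$ in (c). Their densities are positive and nonincreasing. Note that $a_{i-1} = \sqrt{a_i}$, and that for large $i$
  \begin{align}
    \label{eq:flat}
    S(a_{i-1}) \le 2 q_i, \qquad S(a_i/2) \ge q_i/2.
  \end{align}
  On $(a_{i-1}, a_i]$, both $S$ and the density are at most $2q_i$. So both $U(x)$ and $V(x)$ are at least $g(x) - O(1)$ as $x \to \infty$, which gives the asserted tail bounds.

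  \medskip\noindent\emph{Part \textup{(b)}.} Take $x = a_i/2$ in \eqref{eq:D}. For $a_{i-1} \le y \le x/2$, the quotient is at most $2$ by \eqref{eq:flat}. For $y < a_{i-1}$ it is at most $\{g(a_i) + O(1)\}/\log(\sqrt{a_i}/2) = O(x^p)$. Thus $D(x)/x^p$ does not tend to infinity, and Lemma~\ref{lem:tails} applies.

  \medskip\noindent\emph{Part \textup{(c)}.} Here $k_N = N$. First take $N = \lfloor a_i s^{-1/4} \rfloor$, where $s = \log a_i$. Lemma~\ref{lem:likelihood} and \eqref{eq:flat} give
  \[
    Z_N \ge \tfrac 1 2 q_i \, e^{-N^2/a_i} = q_i \, e^{-o(N)} = \exp\{-(1 + o(1)) \, a_i s^{1/2}\}.
  \]
  By \eqref{eq:envelope}, the contribution of $\alpha \le a_{i-1}$ to $Z_N$ is at most
  \[
    e^N (\sqrt{a_i}/N)^{N-1} = \exp\{-(\tfrac 1 2 + o(1)) \, a_i s^{3/4}\} = o(Z_N).
  \]
  For fixed $R > 0$, the contribution of $a_{i-1} < \alpha \le RN$ is at most $2 q_i L_N(R) = q_i e^{N F(R) + o(N)}$. This too is $o(Z_N)$, because $F(R) < 0$. So $\mu_N \to \delta_\infty$ along this subsequence.

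  Next take $N = a_i^{3/2}$. Then $Z_N \ge S(1) L_N(1/N) = S(1)/N!$, while $\alpha > a_i$ contributes at most $2q_{i+1} \le e^{-a_i^2}$ for large $i$. Since $\log N! = o(a_i^2)$ and $a_i = o(N)$, we have $\mu_N \to \delta_0$ along this subsequence. The statements about $P$ follow from \eqref{eq:center}.
\end{proof}

\end{document}
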